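# A Short Proof of the Test-Time Regret Lower Bound in Meta Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent knows $M$ Markov decision processes of horizon $T$ and plays $H$ episodes in one of them, without being told which. Mutti and Tamar (2024) state that its regret can be of order $TM\log(H)\log(1/\delta)/\lambda$ even when the tasks are reachable and $\lambda$-separated. Here $\delta$ is a confidence level and $H$ is bounded by a constant. We give a one-page proof, with explicit quantifiers and constants. In our hard instance, the log-likelihood ratios between tasks add up to at most a multiple of the realized regret, so the AM–GM and Jensen inequalities give the result. The same proof yields a tail bound. It also yields the rate $\Omega(TM\log(H)/\lambda)$ for every algorithm and all large $H$, with an absolute constant when $\lambda\le1$.

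## 1. Introduction

| Result | Algorithms | Episodes | Regret |
|---|---|---|---|
| Mutti and Tamar (2024) | see Section 3 | $M-1\le H\le C$ | $\Omega\big(\frac{\log H}{\sqrt C}\cdot\frac{TM}{\lambda}\log\frac1\delta\big)$ |
| Theorem 4.1(a) | $\delta$-correct | any $H$ | $\Omega\big(\frac{TM}{\lambda}\log\frac1\delta\big)$ |
| Theorem 4.1(b) | not $\delta$-correct | any $H$ | $\Omega(\lambda TH)$ with probability above $\delta$ |
| Theorem 4.1(c) | all | any $H$ | $\Omega\big(\frac{TM}{\lambda}\log(1+\frac{\lambda^2H}{M})\big)$ |

*Table 1. Lower bounds for $\lambda\le1$ and $\delta\le1/6$. An algorithm is $\delta$-correct if its data identify an optimal policy with probability at least $1-\delta$.*

Meta reinforcement learning (meta RL) uses experience on a family of tasks to learn faster on a test task. In the most favorable case, training reveals every task in the family, and only the identity of the test task is unknown. If the tasks are separated, the regret can then be logarithmic in the number of episodes (Chen et al., 2022).

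The main theorem of Mutti and Tamar (2024) says that this rate comes with a factor linear in the number of tasks. Their argument combines a minimax bandit bound with a sample complexity bound for best policy identification. The latter requires solving a max–min allocation problem under flow constraints. This leads us to ask:

> *Can the lower bound be read directly from the rewards that the agent loses?*

It can. We build tasks in which an observation counts against an alternative task exactly when the agent loses reward by making it.

**Contributions.**

- We specify the quantifiers of the lower bound, whose printed wording cannot hold literally (Section 3).
- We prove the bound for all $H$ and without the condition $T>M$ (Theorem 4.1). Its original form follows, including its dependence on $C$ (Corollary 4.2).
- We show that the dependence on $C$ cannot be removed from the original form (Appendix B).

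The whole proof of Theorem 4.1 is in Appendix A.1.

## 2. Problem Formulation

We use the model of Mutti and Tamar (2024).

**Notation.** Logarithms are natural, and tasks are numbered from $0$.

### 2.1 Markov Decision Processes

The tasks are Markov decision processes (MDPs) $\mathcal M_i=(\mathcal S,\mathcal A,p_i,r_i,s_1,T)$, for $i=0,\dots,M-1$. They share finite state and action sets, an initial state $s_1$, and a horizon $T$. The transitions $p_i(\cdot|s,a)$ and rewards $r_i(s,a)\in[0,1]$ do not depend on time.

An episode has steps $1,\dots,T$, and its *return* is the sum of its $T$ rewards. Policies are Markovian, and may be randomized and non-stationary. We write $V_i(\pi)$ for the expected return of $\pi$ in $\mathcal M_i$, and $V_i^*=\max_\pi V_i(\pi)$.

### 2.2 Test-Time Regret Minimization

An algorithm $\mathbb A$ knows the set of tasks. It chooses the policy $\pi_h$ of episode $h$ from the earlier trajectories and a random seed. The *history* consists of the seed and all $H$ trajectories. Its law in $\mathcal M_i$ is $\mathbb P_i$, with expectation $\mathbb E_i$.

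The *pseudo-regret* and the *realized regret* are
$$G_i=\sum_{h=1}^H\big(V_i^*-V_i(\pi_h)\big),\qquad W_i=\sum_{h=1}^H\big(V_i^*-\text{return of episode }h\big).$$
The *test-time regret* is their common mean,
$$R_H(\mathcal M_i,\mathbb A)=\mathbb E_i[G_i]=\mathbb E_i[W_i].$$

**Definition 1.** An algorithm is *$\delta$-correct* if there is a policy $\hat\pi$, computed from its history, such that $\mathbb P_i(V_i(\hat\pi)=V_i^*)\ge1-\delta$ for every $i$.

## 3. Previous Bounds for Test-Time Regret

Logarithmic regret is known under two assumptions.

**Assumption 1 ($\lambda$-separation).** Whenever $i\ne j$, some pair $(s,a)$ satisfies $\|(p_i-p_j)(\cdot|s,a)\|_1\ge\lambda$.

**Assumption 2 (Reachability).** For every task and state $s$, there is a policy under which the first step $X$ spent in $s$ satisfies $\mathbb E[X]\le T/2$.

For $M\ge2$ these assumptions force $T\ge4$. Indeed, separation requires a state other than $s_1$, and that state has $X\ge2$.

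Mutti and Tamar (2024, Theorem 3.1) adapt an algorithm of Chen et al. (2022) to obtain regret $TM^2/\lambda^4$, up to logarithmic factors. For $T>M$ and $M-1\le H\le C$, their lower bound reads
$$R_H(\mathcal M_i,\mathbb A)=\Omega\Big(\frac{TM\log H}{\lambda}\log\frac1\delta\Big)\quad\text{with probability at least }1-\delta. \tag{1}$$
It is worded for every set of tasks, test task, algorithm and $\delta$. Taken literally this is false, so we take its meaning from their proof (their Appendix A.2).

1. **The tasks are worst-case.** A set with zero rewards gives no regret. An algorithm that always plays an optimal policy of $\mathcal M_i$ has no regret in $\mathcal M_i$. The claim is therefore that a hard set and a hard test task exist.

2. **The probability refers to identification.** The number $R_H$ is deterministic and at most $TC$, whereas (1) diverges as $\delta\to0$ or $\lambda\to0$. Their proof derives (1) when the best policy is identified with probability at least $1-\delta$. For the remaining algorithms it argues for regret $\Omega(\sqrt H)$, with probability at least $\delta$.

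3. **The constant depends on $C$.** Their instance requires $\lambda/2+\log(H)/\sqrt H\le1$, and their final expression is
$$\frac{1}{4(\sqrt C-\log C)}\cdot\frac{TM\log H}{\lambda}\log\frac1{2.4\delta}.\tag{2}$$

A different instance is needed to obtain the factor $T$. In theirs, the only rewarding state is visited at most once per episode, so $R_H\le H$ for every $T$. The factor enters their calculation when a number of steps is multiplied by a per-episode gap.

## 4. A Lower Bound under Separation

The following result covers every algorithm and confidence level with a single set of tasks, which does not depend on $H$ or $\delta$.

**Theorem 4.1 (Lower bound).** *Let $M\ge2$, $T\ge4$ and $\lambda\in(0,2)$, and put*
$$B=\Big(1-\frac\lambda2\Big)\frac{TM}{10\lambda}.$$
*There are $M$ MDPs satisfying Assumptions 1 and 2 such that the following hold for every $H\ge1$, algorithm $\mathbb A$ and $\delta\in(0,1)$.*

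*(a) If $\mathbb A$ is $\delta$-correct, then*
$$R_H(\mathcal M_0,\mathbb A)\ge B\log\frac1{2.4\delta},$$
*and $\mathbb P_0(W_0\le Bx)\le\delta(1+e^x)$ for all $x\ge0$.*

*(b) If $\mathbb A$ is not $\delta$-correct, then $\mathbb P_i(G_i\ge\lambda TH/20)>\delta$ for some $i$.*

*(c) In either case,*
$$\max_iR_H(\mathcal M_i,\mathbb A)\ge\frac B6\log\Big(1+\frac{\lambda^2H}{2M}\Big).$$

For $\lambda\le1$ and $H\ge(2M/\lambda^2)^2$, part (c) shows that every algorithm has
$$\max_iR_H(\mathcal M_i,\mathbb A)\ge\frac{TM\log H}{240\lambda}.$$
Part (a) also controls individual runs. For example, a $(\delta^2/2)$-correct algorithm has $W_0>B\log(1/\delta)$ in $\mathcal M_0$ with probability at least $1-\delta$.

The original form of the bound follows by substitution.

**Corollary 4.2.** *Suppose in addition that $M-1\le H\le C$ and $\lambda/2+\log(H)/\sqrt H\le1$. Put*
$$\Lambda=\frac1{10\sqrt C}\cdot\frac{TM\log H}{\lambda}.$$

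*(i) On the tasks of Theorem 4.1, every $\delta$-correct algorithm has $R_H(\mathcal M_0,\mathbb A)\ge\Lambda\log\frac1{2.4\delta}$.*

*(ii) If $\lambda^2H\ge M-1$, every algorithm has $\max_iR_H(\mathcal M_i,\mathbb A)\ge\Lambda/27$ on those tasks. If it is not $\delta$-correct, it also has $\mathbb P_i(G_i\ge T\sqrt H/20)>\delta$ for some $i$.*

*(iii) If $\lambda^2H<M-1$, there are $M$ MDPs satisfying Assumptions 1 and 2 on which every algorithm has $\max_iR_H(\mathcal M_i,\mathbb A)\ge T\sqrt{MH}/540$.*

Part (i) is (2) up to an absolute constant. Parts (ii) and (iii) supply the $\sqrt H$ alternative of the original argument, with an extra factor $T$.

### 4.1 Proof Sketch

In each episode the agent may take a fixed return or toss one of $M-1$ coins. A toss raises or lowers that return by the same amount $L\approx T/2$. In $\mathcal M_0$ every coin is biased toward losing, and in $\mathcal M_j$ the bias of coin $j$ is reversed.

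Let $D_j$ be the number of losses minus the number of wins on coin $j$. The reward lost on this coin is $LD_j$. The likelihood ratio of $\mathcal M_j$ to $\mathcal M_0$ is $e^{-\kappa D_j}$, where $\kappa\approx\lambda$. By AM–GM,
$$\frac1{M-1}\sum_{j\ge1}\frac{d\mathbb P_j}{d\mathbb P_0}\ge e^{-W_0/b},\qquad b=\frac{(M-1)L}{\kappa}.$$
Thus the agent must lose about $b\log(1/\delta)$ to make the alternatives less likely by a factor $\delta$. This gives (a). An algorithm with small pseudo-regret identifies the task through the action it favors most, which gives (b) and (c).

## 5. Related Works

The lower bound, and the division into cases according to whether the best policy is identified, are due to Mutti and Tamar (2024). Mutti et al. (2025) later treat separated bandits through the decision-estimation coefficient. Their bound scales with $\lambda^{-2}$ and a classification coefficient, and holds with probability at least $1/H$.

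The closest construction is in Bubeck et al. (2013, Theorem 6). They pair a deterministic arm with a Gaussian arm whose mean changes sign. Our part (c) is a counterpart of their result for $M$ reachable MDPs. Their Lemma 7 also tests against a mixture of alternatives. Changing one arm at a time and writing out the likelihood ratio goes back to Lai and Robbins (1985), and to Mannor and Tsitsiklis (2004) for identification. Absorbing states are a standard way to gain a factor of the horizon (see Domingues et al., 2021).

Our Jensen step is a form of the sequential testing argument of Wald (1945). Kaufmann et al. (2016) and Garivier et al. (2019) develop that argument through the chain rule and data processing for relative entropy. Their method would also give the expectation bounds on our instance. Trade-offs between regret and identification in bandits are studied by Zhong et al. (2021) and Yang et al. (2024).

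Our contribution is the reachable instance and the pointwise comparison between likelihood and realized regret. This comparison treats all alternatives at once, needs no divergence computation, and gives the tail bound in one line.

## 6. Conclusion

Under separation alone, a known set of $M$ tasks can force test-time regret of order $TM\log(H)/\lambda$. The proof uses only the fact that evidence against each alternative costs a proportional amount of reward. Appendix B shows that the orders in $T$ and $H$ are correct. We make no claim that the order in $\lambda$ is optimal.

## References

- Bubeck, S., Perchet, V., and Rigollet, P. Bounded regret in stochastic multi-armed bandits. *COLT*, 2013. arXiv:1302.1611.
- Chen, X., Hu, J., Jin, C., Li, L., and Wang, L. Understanding domain randomization for sim-to-real transfer. *ICLR*, 2022.
- Domingues, O. D., Ménard, P., Kaufmann, E., and Valko, M. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*, 2021. arXiv:2010.03531.
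- Garivier, A., Ménard, P., and Stoltz, G. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019. arXiv:1602.07182.
- Kaufmann, E., Cappé, O., and Garivier, A. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016. arXiv:1407.4443.
- Lai, T. L. and Robbins, H. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.
- Mannor, S. and Tsitsiklis, J. N. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 2004.
- Mutti, M. and Tamar, A. Test-time regret minimization in meta reinforcement learning. *ICML*, 2024. arXiv:2406.02282.
- Mutti, M., Kwon, J., Mannor, S., and Tamar, A. A classification view on meta learning bandits. *ICML*, 2025. arXiv:2504.04505.
- Wald, A. Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics*, 1945.
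- Yang, J., Tan, V. Y. F., and Jin, T. Best arm identification with minimal regret. arXiv:2409.18909, 2024.
- Zhong, Z., Cheung, W. C., and Tan, V. Y. F. Achieving the Pareto frontier of regret minimization and best arm identification in multi-armed bandits. arXiv:2110.08627, 2021.

## A. Missing Proofs

### A.1 Proof of Theorem 4.1

Set
$$L=\lfloor T/2\rfloor-1,\qquad \Delta=\frac{\lambda L}2,\qquad \kappa=\log\frac{2+\lambda}{2-\lambda},\qquad b=\frac{(M-1)L}{\kappa}.$$
Since $T\ge4$, we have $L\ge T/5$. Also, $\kappa=\int_0^{\lambda/2}\frac{2\,du}{1-u^2}$ lies between $\lambda$ and $\lambda/(1-\lambda/2)$. Hence
$$b\ge B,\qquad \Delta\ge\frac{\lambda T}{10},\qquad \frac\Delta b\ge\frac{\lambda^2}{2M}.\tag{3}$$

**Hard instance.** The states are $s_1,\dots,s_L$ and two absorbing states, $s_+=s_{L+1}$ and $s_-$. For $2\le k\le L$, every action leads from $s_k$ to $s_{k+1}$. At $s_1$, the actions $0,\dots,M$ behave as follows.

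- Action $0$ (*safe*) leads to $s_2$.
- Action $j\in\{1,\dots,M-1\}$ (*coin $j$*) leads to $s_+$ (a *win*) or $s_-$ (a *loss*). It wins with probability $\frac12+\frac\lambda4$ in $\mathcal M_j$, and $\frac12-\frac\lambda4$ in every other task.
- Action $M$ (*quit*) leads to $s_-$.

All tasks have the same rewards. The reward is $0$ for the pair $(s_1,0)$ and in $s_2,\dots,s_L$. It is $1-2L/(T-1)\in[0,1]$ in $s_-$, and $1$ everywhere else. The returns are therefore:

| Outcome | win | safe | loss or quit |
|---|---|---|---|
| Return | $T$ | $T-L$ | $T-2L$ |

For $i<j$, the transitions of $\mathcal M_i$ and $\mathcal M_j$ at $(s_1,j)$ have $\ell_1$ distance $\lambda$, so Assumption 1 holds. The safe action reaches each $s_k$ at step $k\le L+1\le T/2$, and quitting reaches $s_-$ at step $2\le T/2$. So Assumption 2 holds.

Coin $j$ has expected return $T-L+\Delta$ in $\mathcal M_j$, and $T-L-\Delta$ elsewhere. Thus, for every $i\ge0$, action $i$ is the unique optimal first action in $\mathcal M_i$. Every other first action is worse by at least $\Delta$.

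**Likelihood ratio.** Let $D_j$ be the number of losses minus the number of wins on coin $j$ over the $H$ episodes. Since $V_0^*=T-L$, the table gives
$$W_0\ge L\sum_{j=1}^{M-1}D_j.$$

Given the seed, the probability of a history is a product of action probabilities and transition probabilities. Passing from $\mathcal M_0$ to $\mathcal M_j$ changes only the factors for the outcomes of coin $j$. Each win multiplies the product by $e^{\kappa}$, and each loss by $e^{-\kappa}$. Therefore $d\mathbb P_j/d\mathbb P_0=e^{-\kappa D_j}$.

Let $\mathbb Q$ be the average of $\mathbb P_1,\dots,\mathbb P_{M-1}$. By AM–GM,
$$\frac{d\mathbb Q}{d\mathbb P_0}=\frac1{M-1}\sum_{j=1}^{M-1}e^{-\kappa D_j}\ge\exp\Big(-\frac{\kappa}{M-1}\sum_{j=1}^{M-1}D_j\Big)\ge e^{-W_0/b}.\tag{4}$$

**Identification succeeds: part (a).** Take $\hat\pi$ as in Definition 1, and let $\mathcal E$ be the event that $\hat\pi$ is optimal in $\mathcal M_0$. No policy is optimal in two tasks, so $\mathbb P_0(\mathcal E^c)\le\delta$ and $\mathbb Q(\mathcal E)\le\delta$. By (4),
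$$\mathbb P_0(W_0\le bx)\le\mathbb P_0(\mathcal E^c)+e^x\,\mathbb E_0\big[\mathbf 1_{\mathcal E}\,e^{-W_0/b}\big]\le\delta+e^x\delta.$$
Since $b\ge B$, this proves the tail bound.

For the mean, it suffices to show that
$$R_H(\mathcal M_0,\mathbb A)\ge b\log\frac1{2.4\delta}.\tag{5}$$
The right side is negative for $\delta\ge1/2$, so assume $\delta<1/2$. Put $t=(1-\delta)/\delta>1$, and let $Y=t$ on $\mathcal E$ and $Y=1/t$ on $\mathcal E^c$. Then
$$\mathbb E_{\mathbb Q}[Y]\le\delta t+\frac{1-\delta}t=1,\qquad \mathbb E_0[\log Y]\ge(1-2\delta)\log t.$$
By (4) and Jensen's inequality,
$$1\ge\mathbb E_0\big[Ye^{-W_0/b}\big]\ge\exp\Big((1-2\delta)\log t-\frac{R_H(\mathcal M_0,\mathbb A)}b\Big).$$
Now (5) follows from the numerical inequality $(1-2\delta)\log\frac{1-\delta}\delta\ge\log\frac1{2.4\delta}$, valid for $\delta\in(0,1)$ (Kaufmann et al., 2016, Eq. (3)).

**Identification fails: part (b).** Let $n_a$ be the sum over $h$ of the probability that $\pi_h$ starts with action $a$. Let $\hat\pi$ start with an action maximizing $n_a$. If that action is not $i$, then $n_i\le H/2$, and so $G_i\ge\Delta(H-n_i)\ge\Delta H/2$. Hence, for every algorithm and every $i$,
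$$\mathbb P_i\big(V_i(\hat\pi)<V_i^*\big)\le\mathbb P_i(G_i\ge\Delta H/2).\tag{6}$$
If $\mathbb A$ is not $\delta$-correct, the left side exceeds $\delta$ for some $i$. Together with (3), this proves (b).

**Any algorithm: part (c).** Let $R=\max_iR_H(\mathcal M_i,\mathbb A)$. By Markov's inequality, the right side of (6) is at most $\delta_0=2R/(\Delta H)$. So $\mathbb A$ is $\delta$-correct for every $\delta\in(\delta_0,1)$.

If $\delta_0<1$, letting $\delta\downarrow\delta_0$ in (5) gives $2.4\,\delta_0\,e^{R/b}\ge1$. The same inequality is trivial if $\delta_0\ge1$. Writing $y=R/b$, we obtain
$$1+\frac{\Delta H}b\le1+4.8\,ye^y\le(1+5y)e^y\le e^{6y}.$$
Thus $R\ge\frac b6\log(1+\Delta H/b)$, and (3) gives (c). ∎

### A.2 Proof of Corollary 4.2

We have $1-\lambda/2\ge\log(H)/\sqrt C$, so $B\ge\Lambda$. Then (i) follows from Theorem 4.1(a) and $R_H\ge0$.

If $\lambda^2H\ge M-1$, Theorem 4.1(c) gives regret at least $\frac B6\log\frac54\ge B/27$. Also $\lambda H\ge\sqrt H$, so Theorem 4.1(b) gives the rest of (ii).

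For (iii), apply Theorem 4.1 with $\lambda'=\sqrt{(M-1)/H}\in(\lambda,1]$. Its tasks are $\lambda'$-separated, hence $\lambda$-separated. The corresponding constant satisfies $B'\ge T\sqrt{MH}/20$, and part (c) again gives regret at least $B'/27$. ∎

## B. The Product of Logarithms Requires Bounded $H$

This appendix is not used in the lower bound. It relies on pairwise tests, in the spirit of Chen et al. (2022).

**Proposition B.1.** *Let Assumptions 1 and 2 hold. Let $\delta\in(0,1)$, $n=\lceil32\lambda^{-2}\log(M/\delta)\rceil$ and $H\ge M^2n$. Some $\delta$-correct algorithm has regret at most $TM^2n+\delta TH$ in every task.*

*Proof.* For each pair $i<j$, choose $(s,a)$ and $U\subseteq\mathcal S$ with $p_i(U|s,a)-p_j(U|s,a)\ge\lambda/2$. By Assumption 2 and Markov's inequality, some policy visits $s$ before step $T$ with probability at least $1/2$ in $\mathcal M_i$. Modify it to play $a$ in $s$, which does not affect the time of the first visit.

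Run this policy for $n$ episodes. In each one, record $Z=\mathbf 1\{s'\in U\}-p_j(U|s,a)$, where $s'$ is the state following the first visit to $s$. Record $Z=0$ if there is no visit before step $T$. Then $Z$ lies in an interval of length $1$. Its mean is $0$ in $\mathcal M_j$ and at least $\lambda/4$ in $\mathcal M_i$.

Declare $i$ the winner if the average of $Z$ exceeds $\lambda/8$, and $j$ otherwise. By Hoeffding's inequality, the test task loses a given comparison with probability at most $e^{-n\lambda^2/32}\le\delta/M$. So it wins all its comparisons with probability at least $1-\delta$.

In the remaining episodes, play an optimal policy of the task that won all its comparisons, or any policy if there is no such task. Take this policy as $\hat\pi$. The comparisons cost at most $TM^2n$, and the remaining episodes cost at most $\delta TH$ in expectation. ∎

Fix $T$, $M$ and $\lambda$, and take $\delta=1/H$. The proposition gives regret $O(\log H)$, uniformly over all sets satisfying the assumptions. The expression in (1) instead grows as $\log^2H$. Hence (1) cannot hold with a constant independent of $C$, even for $\delta$-correct algorithms.
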